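# Green Simulation with Limited Memory: How Much Old Output Must Be Kept?

Claude

*Autonomous unpublished manuscript*

Green simulation reuses the output of earlier experiments, and the standard implementation of its mixture likelihood ratio (MLR) estimator stores all of that output. We ask how much can be forgotten. We assume bounded outputs and a fixed number of replications per experiment. A procedure must keep its mean squared error within a constant factor of the worst-case MLR variance, along every sequence of at most $n$ states. For fixed $K\ge2$, the hardest model with $K$ states requires $\Theta((\log n)^K)$ bits of memory, although its response surface consists of only $K$ numbers. An unbiased estimator attains the upper bound. The lower bound covers biased and nonlinear procedures, and holds for a model with independent exponential inputs. For every $\varepsilon>0$, there are models with $O(\log n)$ states that require $n^{1-\varepsilon}$ bits, and models with at most $n^\varepsilon$ states that require $\Omega(n)$ bits. For a compact set of states in the interior of an exponential family, polylogarithmic memory suffices.

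CCS Concepts: • **Computing methodologies** → **Modeling and simulation**; • **Theory of computation** → **Streaming algorithms**

Additional Key Words and Phrases: Likelihood ratio method, multiple importance sampling, memory lower bounds

## 1 INTRODUCTION

Suppose that a simulation model is run at regular intervals, each time with updated inputs. Feng and Staum (2017) proposed answering each new question with the help of all earlier output. They called this *green simulation* and recommended the MLR estimator for it. After $n$ experiments of $r$ replications, their implementation stores $2nr$ numbers, and every new experiment revisits every old replication. They leave the selection of old output to future research.

We ask a question that precedes selection. Before the future states are known, how small a summary of the past preserves the accuracy of the MLR estimator?

### 1.1 Settings

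If the model has only $K$ states, one might expect $K$ running estimates to suffice. The following example shows why they do not.

Let the random input be exponential, with rate 1 in one state and rate 3 in the other. After many experiments at rate 1, the system spends a much longer period at rate 3, and then returns to rate 1. The rate-3 experiments describe the model very accurately for inputs below some threshold, but say little about inputs above it. The MLR estimator therefore discounts the oldest outputs below the threshold and relies on them above it.

The threshold depends on the length of the second period, which was unknown when the oldest outputs were produced. A summary must be ready to split those outputs at any of about $\log n$ thresholds. With more states, the threshold becomes a boundary in several dimensions.

### 1.2 Contributions

Under the accuracy requirement of Section 2, we prove the following.

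1. With $K$ states, $K$ fixed, $O((\log n)^K)$ bits suffice for an unbiased estimator whose worst-case variance is within any fixed factor $1+\delta$ of the MLR benchmark (Theorem 3.1).
2. For each fixed $K\ge2$, there is one model with exponential inputs for which every procedure needs $\Omega((\log n)^K)$ bits, however large a constant factor is allowed (Theorem 5.1).
3. Some models with $O(\log n)$ states need $n^{1-\varepsilon}$ bits, and some with at most $n^\varepsilon$ states need $\Omega(n)$ bits (Theorem 5.2). These models depend on $n$. Linear growth of storage is thus unavoidable in general.
4. For a compact set of states in the interior of a $d$-parameter exponential family, $O((\log n)^{2d+1})$ bits suffice (Proposition 3.2).

### 1.3 Literature Review

The MLR estimator uses the balance heuristic of Veach and Guibas (1995); see also Hesterberg (1995) and Owen and Zhou (2000). Work on its cost has concentrated on the mixture in the denominator. Elvira et al. (2015) group the sampling distributions to save likelihood evaluations. Herold et al. (2026) use a bounded number of past proposals in the denominator, while still passing over the stored sample. We know of no earlier result on the memory needed to retain the estimator's accuracy.

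Our algorithms pool simulations through bins, as in the multiple histogram method of Ferrenberg and Swendsen (1989), with a correction that removes the binning bias. The local Taylor moments in Section 3.2 are familiar from Greengard and Strain (1991).

Estimation of a mean with limited memory is studied by Leighton and Rivest (1986) and Wu et al. (2026), among others. Our lower bounds borrow three ideas:

- Barnes et al. (2020) combine the van Trees inequality with bounds on the Fisher information in a short message.
- Braverman et al. (2020) show that approximate counting of coin flips costs logarithmically many bits per counter. Lemma 4.3 is a version of their argument across time scales.
- Liberty et al. (2016) show that conjunction queries force large sketches. Section 5.2 uses related product sets.

What is new here is that later experiments create such queries implicitly. In our hard sequences, the quantity to be estimated is always the same single expectation.

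## 2 GREEN SIMULATION WITH LIMITED MEMORY

Write $h_x=h(\cdot\,;x)$ for the density of the random input in state $x$. Experiment $t$ has state $X_t$, draws $Y_t^{(1)},\dots,Y_t^{(r)}$ from $h_{X_t}$, and observes the outputs $F(Y_t^{(j)})$. The goal is to estimate $\mu(X_t)$, where $\mu(x)=\int Fh_x$. We make three assumptions.

- (M1) The densities and the horizon $n$ are known, and $r$ is fixed.
- (M2) Given the states, all replications are independent. We condition on the states throughout.
- (M3) The function $F$ is measurable and $|F|\le1$. It is otherwise unknown, and is evaluated only on new replications.

Let $H_t=r\sum_{k\le t}h_{X_k}$ and $x=X_t$. The MLR estimator and its benchmark variance are
$$
\widehat\mu_t^{MLR}=\sum_{k\le t}\sum_{j\le r}\frac{h_x(Y_k^{(j)})}{H_t(Y_k^{(j)})}F(Y_k^{(j)}),
\qquad
\kappa_t=\int\frac{h_x^2}{H_t}.
$$
The estimator is unbiased, with variance
$$
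\int \frac{F^2h_x^2}{H_t}-r\sum_{k\le t}\Big(\int \frac{Fh_xh_{X_k}}{H_t}\Big)^2\le\kappa_t .
$$
If the input distributions have no atoms, Lyapunov's convexity theorem gives an $F$ with values $\pm1$ that makes every subtracted term vanish. Then $\kappa_t$ is exactly the worst-case variance. By the Cauchy–Schwarz inequality, $\kappa_t\ge1/(tr)$.

*Definition 2.1.* A *procedure with $M$ bits* carries a string $W_t\in\{0,1\}^M$ from each experiment to the next, starting from a constant $W_0$. In experiment $t$, it computes an estimate $\widehat\mu_t$ and the string $W_t$ from $W_{t-1}$ and the new outputs. It has unlimited working space. It may also consult, free of charge, a random seed and all states and random inputs generated so far. For $C\ge1$, it is *$C$-competitive* if
$$
\mathbb E\big(\widehat\mu_t-\mu(X_t)\big)^2\le C\kappa_t
$$
for every $t\le n$, every sequence $X_1,\dots,X_t$, and every $F$ satisfying (M3).

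Only information about old outputs is charged, which strengthens the lower bounds. The algorithms of Section 3 do not use the free access to old states and inputs. With that access, $nr$ bits always suffice for $C=1$: store each output as a random sign with the same mean, and apply the MLR weights.

With $K$ states, the individual likelihood ratio estimator of Feng and Staum needs only $K$ running sums. Its variance is at most $V/(tr)\le V\kappa_t$, where $V=\max_{x,x'}\int h_x^2/h_{x'}$. Our question therefore matters when $V$ is large or infinite, which is when mixture weights are most useful.

## 3 GREEN ALGORITHMS WITH SMALL MEMORY

Both algorithms store sums that do not depend on future states. The dependence on the state history enters only through a divisor, applied when an estimate is requested.

### 3.1 Finitely Many States

Let the states be $1,\dots,K$. For $0<\delta\le1$, put
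$$
\lambda=1+\delta/2,\qquad \epsilon=\frac{\delta}{12Kn^2},\qquad L=\Big\lceil\frac{\log(1/\epsilon)}{\log\lambda}\Big\rceil .
$$
Define $u_i(y)=h_i(y)/\max_jh_j(y)$. If $u_i\le\epsilon$, let $q_i=0$. Otherwise, let $q_i$ be the smallest of $1,\lambda^{-1},\lambda^{-2},\dots$ that is at least $u_i$. One coordinate of the *profile* $q=(q_1,\dots,q_K)$ equals 1, so there are at most $K(L+1)^{K-1}$ profiles.

> **ALGORITHM 1: Binned MLR Estimator in an Experiment with State $x$**
>
> The counts $a_i$ and the sums $T_0[i]$ and $T[i,q]$ start at zero. Every increment to a sum is rounded to an adjacent multiple of $\epsilon^2$, independently and without bias.
>
> 1. Set $a_x\leftarrow a_x+r$.
> 2. For each new replication $Y$, compute $u=u(Y)$ and $q=q(Y)$.
>    - If $q_x=0$, add $F(Y)$ to $T_0[x]$.
>    - If $q_x>0$, add $u_iq_xF(Y)/u_x$ to $T[i,q]$ for every $i$ with $q_i>0$.
> 3. Output $\displaystyle\widetilde\mu=\frac{T_0[x]}{a_x}+\sum_{q:\,q_x>0}\frac{T[x,q]}{\langle a,q\rangle}$.

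**Theorem 3.1.** *Under (M1)–(M3), Algorithm 1 is unbiased, and for every state sequence and every $t\le n$,*
$$
\operatorname{Var}(\widetilde\mu_t)\le(1+\delta)\kappa_t,\qquad
\mathbb E\big(\widetilde\mu_t-\widehat\mu_t^{MLR}\big)^2\le\delta\kappa_t .
$$
*It uses $K$ likelihood evaluations per replication and $O\big(K^2(L+1)^{K-1}\log(Knr/\delta)\big)$ bits. For fixed $K$, $r$ and $\delta$, this is $O((\log n)^K)$.*

*Proof.* First ignore rounding. Let $x=X_t$, so that $a_x\ge r$. A replication drawn in state $i$ receives the weight
$$
\widetilde w_i=
\begin{cases}
\dfrac{u_xq_i}{u_i\langle a,q\rangle}&\text{if } q_x>0,\\[2mm]
\mathbf 1\{i=x\}/a_x&\text{if } q_x=0,
\end{cases}
$$
where the first expression is zero if $q_i=0$. In both cases $\sum_ia_ih_i\widetilde w_i=h_x$. The estimator is therefore unbiased, with variance at most $\widetilde\kappa=\sum_ia_i\int h_i\widetilde w_i^2$.

On $\{q_x>0\}$ we have $\widetilde w_i\le\lambda u_x/\langle a,q\rangle$. There, both $\langle a,u\rangle$ and $\langle a,q\rangle$ are at least $ru_x$, and $\langle a,u\rangle-\langle a,q\rangle\le\epsilon tr$. Hence
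$$
\sum_ia_ih_i\widetilde w_i^2\le\lambda h_x\Big(\frac{u_x}{\langle a,u\rangle}+\frac{\epsilon t}{ru_x}\Big)
=\lambda\Big(\frac{h_x^2}{H_t}+\frac{\epsilon t}{r}\max_jh_j\Big).
$$
On $\{q_x=0\}$, the left side is $h_x/a_x\le(\epsilon/r)\max_jh_j$. Since $\int\max_jh_j\le K$ and $\kappa_t\ge1/(nr)$,
$$
\widetilde\kappa\le\lambda\kappa_t+3K\epsilon n/r\le(1+3\delta/4)\kappa_t .
$$

Let $w=h_x/H_t$ be the MLR weight. The difference of the two estimators has mean zero, and its variance is at most
$$
\sum_ia_i\int h_i(\widetilde w_i-w)^2=\widetilde\kappa-2\int wh_x+\int w^2H_t=\widetilde\kappa-\kappa_t\le 3\delta\kappa_t/4 .
$$

Now include rounding. Its errors are conditionally independent and centered. Each replication contributes to at most one sum used in step 3, and every divisor is at least $r\epsilon$. Rounding thus adds at most $nr\epsilon^4/(4r^2\epsilon^2)\le\delta\kappa_t/4$ to each bound.

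Finally, each sum is a multiple of $\epsilon^2$ with absolute value at most $2nr$. Counting the sums gives the memory bound. □

### 3.2 Exponential Families

**Proposition 3.2.** *Assume (M1)–(M3). Let $h_x(y)=e^{x\cdot\phi(y)-\psi(x)}b(y)$, with $x$ in a compact subset of the interior of the natural parameter space in $\mathbb R^d$. For each $C>1$ and all large $n$, there is a $C$-competitive procedure with $O((\log n)^{2d+1})$ bits.*

*Proof.* The statistic $\phi$ has exponential tails, uniformly over the states. So there is a box of side $O(\log n)$ that contains $\phi(Y)$ with probability at least $1-1/n$ in every state. Discard replications outside the box, at a bias of at most $1/n$.

Fix $0<\delta\le1$. Divide the box into $O((\log n)^d)$ cubes $c$ with centers $\phi_c$. Take the cubes so small that $\Delta=\phi(y)-\phi_c$ satisfies $|\Delta|\le1$ and $|x\cdot\Delta|\le\delta$ in every state. Put
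$$
g_x(c)=e^{x\cdot\phi_c-\psi(x)},\qquad D_c=r\sum_{k\le t}g_{X_k}(c).
$$
For the target $x=X_t$, give a replication from experiment $k$ in cube $c$ the weight
$$
\widetilde w_k=\frac{g_x(c)}{D_c}\,e^{x\cdot\Delta}e^{-X_k\cdot\Delta}.
$$
Inside the box, $r\sum_kh_{X_k}\widetilde w_k=h_x$ and $\widetilde w_k\le e^{4\delta}h_x/H_t$. There is thus no further bias, and the variance is at most $e^{4\delta}\kappa_t$.

Replace $e^{x\cdot\Delta}$ by its Taylor polynomial of degree $J$. Because $g_x(c)/D_c\le1/r$, the estimate changes by at most $ne^2/(J+1)!$. This is at most $1/n$ for some $J=O(\log n)$. It now suffices to store, for each cube, $D_c$ and the sums of $e^{-X_k\cdot\Delta}\Delta^\alpha F(Y)$ over its replications, for all multi-indices $|\alpha|\le J$. These are $O((\log n)^{2d})$ numbers.

The quantities $g_x(c)$ and $D_c$ lie between fixed powers of $n$. The terms of the moment sums are bounded, and so is $\sum_\alpha|x^\alpha|/\alpha!$. Rounding all increments to a sufficiently high fixed power of $1/n$ therefore changes the estimate by $O(1/n)$, and requires $O(\log n)$ bits per number.

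The root mean squared error is at most $e^{2\delta}\sqrt{\kappa_t}+O(1/n)$. Choose $e^{4\delta}<C$ and use $\kappa_t\ge1/(nr)$. □

## 4 INFORMATION THAT THE MEMORY MUST RETAIN

Both lower bounds use sequences with two phases. The first phase consists of $N$ experiments in a state labeled 0. The second is a *continuation* that ends with one more experiment in state 0, at a time $t\le n$. Let $G=r\sum_{k=N+1}^th_{X_k}$. The string $W_N$ must serve every possible continuation.

Suppose that the densities are bounded densities on $\mathbb R^d$. Choose disjoint bounded boxes $B_1,\dots,B_m$, called *cells*, and put $p_c=\int_{B_c}h_0$.

We use an auxiliary *coin model*. Let $\theta_1,\dots,\theta_m$ be independent, each with density $2\cos^2(\pi\theta)$ on $[-\frac12,\frac12]$. Given $\theta$, each replication in $B_c$ returns an independent sign with mean $\theta_c$. Replications outside the cells return zero. The target is $\bar\mu=\sum_c\theta_cp_c$.

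Let $R$ consist of the seed and the first-phase inputs. Let $S_c$ be the sum of the first-phase signs in $B_c$, each centered by subtracting $\theta_c$. Define
$$
Z_c=\mathbb E[S_c\mid W_N,R,\theta],\qquad \zeta_c=\frac{Z_c}{1-\theta_c^2}.
$$
These variables do not depend on the continuation.

**Lemma 4.1.** *For a $C$-competitive procedure, any continuation, and any $A\subseteq\{1,\dots,m\}$,*
$$
\mathbb E\Big(\sum_{c\in A}\zeta_c\Big)^2\ge\frac{\big(\sum_{c\in A}p_c\big)^2}{C\kappa_t}-\frac43\sum_{c\in A}\int_{B_c}G-4\pi^2|A|. \tag{1}
$$

*Proof.* Clip the estimate to $[-1,1]$, which cannot increase its error. We first transfer the accuracy guarantee to the coin model. Subdivide each cell into small pieces. On each piece of $B_c$, let $F$ be an independent sign with mean $\theta_c$, and let $F=0$ outside the cells. Every realization of $F$ satisfies (M3).

As the mesh tends to zero, the probability that two inputs share a piece tends to zero, and $\mu(0)-\bar\mu\to0$ in $L^2$. The loss is bounded, so $\mathbb E(\widehat\mu_t-\bar\mu)^2\le C\kappa_t$ in the coin model.

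We now use the van Trees argument (Gill and Levit 1995). Given the seed and all inputs, the estimate is a function of $W_N$ and the second-phase signs. These take finitely many values, with probabilities polynomial in $\theta$. Let $U$ be the derivative, in the direction $\mathbf 1_A$, of the logarithm of their joint density with $\theta$. The prior density vanishes at the boundary, so integration by parts gives
$$
\mathbb E[(\widehat\mu_t-\bar\mu)U]=\sum_{c\in A}p_c .
$$

The score of a sign $\xi$ with mean $\theta_c$ is $(\xi-\theta_c)/(1-\theta_c^2)$, whose variance is at most $4/3$. Thus $U$ is a sum of three orthogonal terms:

- the score of $W_N$, which is $\sum_{c\in A}\zeta_c$;
- the score of the second-phase signs, with second moment at most $\frac43\sum_{c\in A}\int_{B_c}G$;
- the score of the prior, with second moment $4\pi^2|A|$.

The Cauchy–Schwarz inequality gives (1). □

The next two lemmas convert such correlations into memory bounds. Mutual information $I$ is measured in nats.

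**Lemma 4.2.** *Let $\xi$ be a vector of independent signs. Let $S_c$ be the centered sums over disjoint groups of sizes $n_c>0$. For any finite-valued random variable $W$,*
$$
\sum_c\frac{\mathbb E\big[\mathbb E[S_c\mid W]^2\big]}{n_c}\le2I(\xi;W).
$$

*Proof.* By Hoeffding's lemma and the variational inequality for relative entropy, for all real $\lambda_c$,
$$
\sum_c\lambda_c\mathbb E[S_c\mid W=w]\le D(P_{\xi\mid W=w}\,\|\,P_\xi)+\frac12\sum_c\lambda_c^2n_c .
$$
Take $\lambda_c=\mathbb E[S_c\mid W=w]/n_c$ and average over $w$. □

Lemma 4.2 uses only the final string. The requirement that the string be updated as data arrive costs a further logarithmic factor.

**Lemma 4.3.** *At each time $1,\dots,N$, finitely many independent signs arrive, with nonrandom labels in $\{1,\dots,m\}$. Let $W_0$ be constant. Let $W_t\in\{0,1\}^M$ be a function of $t$, $W_{t-1}$, and the signs arriving at time $t$.*

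*Fix numbers $\nu_c>0$ and a positive integer $b_0$. Suppose that every window of $b$ consecutive times, $b_0\le b\le N$, contains at most $2b\nu_c$ signs with label $c$. Let $S_c$ be the centered sum of all signs with that label. If $0<\gamma\le1$ and*
$$
\frac1m\sum_c\frac{\mathbb E\big[\mathbb E[S_c\mid W_N]^2\big]}{\nu_c}\ge\gamma N,
$$
*then, with $\rho=\lceil16/\gamma\rceil$,*
$$
M\ge\frac{\gamma m}{16}\Big\lfloor\log_\rho\frac{\gamma N}{8b_0}\Big\rfloor .
$$

The proof is in Appendix A.

## 5 MODELS THAT REQUIRE LARGE MEMORY

### 5.1 Independent Exponential Inputs

Let $d=K-1$ and $\beta=2d$. In state 0, the input consists of $d$ independent exponential variables with rate 1. In state $j\in\{1,\dots,d\}$, the $j$th rate becomes $1+\beta$. Thus, on $[0,\infty)^d$,
$$
h_0(y)=e^{-\sum_iy_i},\qquad h_j(y)=(1+\beta)e^{-\beta y_j}h_0(y).
$$

**Theorem 5.1.** *Fix $K\ge2$, $r$ and $C\ge1$. For all large $n$, every $C$-competitive procedure for this model uses at least $c(\log n)^K$ bits, where $c>0$ depends only on $K$, $r$ and $C$.*

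*Proof.* Put $N=\lfloor\sqrt n\rfloor$ and $\ell=\lfloor(\log N)/(4d)\rfloor$. For $s\in\{0,\dots,\ell-1\}^d$, write $|s|=\sum_js_j$. The continuation indexed by $s$ runs state $j$ exactly $\lceil Ne^{\beta s_j}\rceil$ times, for each $j=1,\dots,d$, and then runs state 0 once. The total length is $O(N^{3/2})$, which is at most $n$ for large $n$.

At the end of this continuation, $H_t\ge Nrh_0\big(1+\sum_je^{-\beta(y_j-s_j)}\big)$. Substituting $z=y-s$ gives
$$
\kappa_t\le\frac{e^{-|s|}}{Nr}\int_{\mathbb R^d}\frac{e^{-\sum_jz_j}}{1+\sum_je^{-\beta z_j}}\,dz
=\frac{e^{-|s|}}{Nr}\,\Gamma\Big(1+\frac1\beta\Big)^d\,\Gamma\Big(\frac12\Big)
\le\frac{2e^{-|s|}}{Nr}. \tag{2}
$$
To evaluate the integral, use $1/v=\int_0^\infty e^{-av}\,da$ and $\int_{\mathbb R}e^{-z-ae^{-\beta z}}\,dz=\Gamma(1+1/\beta)a^{-1/\beta}$.

For a constant $\tau>0$, take the $m=\ell^d$ disjoint cells
$$
B_s=s+\tau\mathbf 1+[0,1)^d .
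$$
Their probabilities are $p_s=\eta e^{-|s|}\ge\eta N^{-1/4}$, where $\eta=e^{-d\tau}(1-e^{-1})^d$. Under continuation $s$,
$$
\int_{B_s}G\le rp_s\big(2+2d(1+\beta)Ne^{-2d\tau}\big). \tag{3}
$$
Since $e^{-2d\tau}/\eta\to0$ as $\tau\to\infty$, we can fix $\tau$ so that $\frac83d(1+\beta)e^{-2d\tau}\le\eta/(8C)$.

Apply Lemma 4.1 with $A=\{s\}$. By (2), (3), and $Np_s\ge\eta N^{3/4}$, we have, uniformly in $s$,
$$
\mathbb E\zeta_s^2\ge\Big(\frac{\eta}{2C}-\frac{\eta}{8C}-o(1)\Big)Nrp_s\ge\frac{\eta}{4C}Nrp_s .
$$
Put $\gamma=\eta/(16C)$. Because $Z_s^2\ge\frac9{16}\zeta_s^2$,
$$
\frac1m\sum_s\frac{\mathbb EZ_s^2}{rp_s}\ge2\gamma N. \tag{4}
$$

Let $b_0=\lceil\sqrt N\rceil$. Call $R$ *regular* if every window of $b\ge b_0$ first-phase experiments puts at most $2brp_s$ inputs in $B_s$, for every $s$. By Chernoff's bound, $R$ fails to be regular with probability at most $mN^2\exp(-\eta N^{1/4}/3)$. Since $|Z_s|\le2Nr$, this event contributes $o(1)$ to the left side of (4).

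There are therefore a regular $R$ and a value of $\theta$ for which the conditional version of that left side is at least $\gamma N$. Fix them and apply Lemma 4.3 with $\nu_s=rp_s$. As $\gamma$ is constant,
$$
M=\Omega(\ell^d\log N)=\Omega\big((\log n)^{d+1}\big).\qquad\square
$$

This model has $V=\infty$, but unbounded likelihood ratios are not essential. Replacing each $h_j$ by $(1-1/n)h_j+h_0/n$ makes all likelihood ratios bounded for the given horizon. Inequalities (2) and (3) still hold, and so does the conclusion.

### 5.2 A Growing Number of States

In the previous model, each continuation isolates one cell. To force nearly linear memory, we let continuations isolate many overlapping unions of cells.

**Theorem 5.2.** *Fix $r$, $C\ge1$ and $0<\varepsilon<1$. For all large $n$, there are two models, with densities bounded above and away from zero on a cube, with the following properties.*

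*(a) The first has at most $n^\varepsilon$ states, and every $C$-competitive procedure for it uses $\Omega(n)$ bits.*

*(b) The second has $O(\log n)$ states, and every $C$-competitive procedure for it uses at least $n^{1-\varepsilon}$ bits.*

*The implied constants may depend on $r$, $C$ and $\varepsilon$.*

*Proof.* Let $d\ge1$, $D\ge2$ and $0\le j\le d$ be integers, and let $Q$ be a positive multiple of $D$. Put $N=\lceil1000C\rceil Q^d$, and suppose that
$$
D(j+1)\ge54Cd,\qquad 2dND^d\le n. \tag{5}
$$
We construct a model with $dQ+1$ states for which
$$
M\ge\frac{Q^{d-j}}{90C}. \tag{6}
$$

*The model.* Divide $[0,1)$ into equal intervals $I_1,\dots,I_Q$. On $[0,1)^d$, let $h_0=1$ and
$$
h_{i,v}(y)=(1-1/n)\,Q\,\mathbf 1\{y_i\in I_v\}+1/n,\qquad 1\le i\le d,\quad 1\le v\le Q .
$$
The cells are the $Q^d$ products of these intervals. The expected number of first-phase inputs in each cell is the integer $\nu=\lceil1000C\rceil r$.

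*The continuations.* Choose $A_1,\dots,A_d\subset\{1,\dots,Q\}$, each of size $Q/D$. Let $A=A_1\times\dots\times A_d$, whose cells have total volume $\alpha=D^{-d}$. Run each state $(i,v)$ with $v\notin A_i$ exactly $N/(Q\alpha)$ times, and then run state 0 once. By (5), the total length is at most $n$.

On the cells of $A$, we have $H_t\ge Nr$ and $G\le2r$. Elsewhere, $H_t\ge Nr/(2\alpha)$. Thus $\kappa_t\le3\alpha/(Nr)$, and Lemma 4.1 gives
$$
\mathbb E\Big(\sum_{c\in A}\zeta_c\Big)^2\ge|A|\Big(\frac{\nu}{3C}-\frac{8r}{3}-4\pi^2\Big)\ge\frac{\nu|A|}{4C}. \tag{7}
$$

*Removing crowded cells.* Write $S_c=S_c'+S_c''$, where $S_c'$ includes only the first $2\nu$ signs in cell $c$, or all of them if there are fewer. Split $\zeta_c=\zeta_c'+\zeta_c''$ accordingly. The number $n_c$ of signs in the cell is binomial with mean $\nu$, so
$$
\mathbb E(n_c-2\nu)_+\le\frac{\mathbb E(n_c-\nu)^2}{4\nu}\le\frac14 .
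$$
By Jensen's inequality and conditional independence of the signs, $\mathbb E(\sum_{c\in A}\zeta_c'')^2\le|A|/3$.

Define the positive semidefinite matrix $\mathbf J=\mathbb E[\zeta'\zeta'^{\top}]/\nu$. From (7) and $(a+b)^2\le2a^2+2b^2$,
$$
\frac{\mathbf 1_A^\top\mathbf J\,\mathbf 1_A}{|A|}\ge\frac1{8C}-\frac1{3\nu}\ge\frac1{9C}. \tag{8}
$$
Jensen's inequality also gives $\|\mathbf J\|\le\frac43\cdot2<3$. Lemma 4.2, applied conditionally on $(R,\theta)$ to groups of size at most $2\nu$, gives
$$
\operatorname{tr}\mathbf J\le\frac{16}{9}\cdot4M\log2\le5M .
$$

*Averaging over continuations.* Choose the $A_i$ independently and uniformly. Then
$$
\Sigma:=\mathbb E[\mathbf 1_A\mathbf 1_A^\top]/|A|=\Sigma_1^{\otimes d}.
$$
By symmetry, $\Sigma_1$ has eigenvalue $1/D$ on constant vectors and eigenvalue $(1-1/D)/(Q-1)\le1/Q$ on their orthogonal complement. Its trace is 1.

Decompose the tensor product according to the number of constant factors. On the part with at most $j$ constant factors, the eigenvalues of $\Sigma$ are at most $Q^{-(d-j)}$. On the remaining part, its trace is
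$$
\mathbb P\{\operatorname{Bin}(d,1/D)>j\}\le\frac{d}{D(j+1)}\le\frac1{54C}.
$$
Averaging (8) now yields
$$
\frac1{9C}\le\operatorname{tr}(\mathbf J\Sigma)\le5MQ^{-(d-j)}+\frac1{18C},
$$
which proves (6).

*Choice of parameters.* For (a), fix $d>1/\varepsilon$, $j=0$ and $D=\lceil54Cd\rceil$. Take the largest multiple $Q$ of $D$ allowed by (5). Then $Q^d=\Theta(n)$, and there are $O(n^{1/d})$ states.

For (b), put $\sigma=\varepsilon/3$, $D=\lceil54C/\sigma\rceil$, $Q=D^{\lceil1/\sigma\rceil}$ and $j=\lfloor\sigma d\rfloor$. The first condition in (5) holds for every $d$. Take the largest $d$ allowed by the second. Then $d=O(\log n)$ and $Q^{(1+\sigma)d}\ge(DQ)^d=n^{1-o(1)}$. By (6),
$$
M\ge n^{(1-\sigma)/(1+\sigma)-o(1)}\ge n^{1-\varepsilon}
$$
for large $n$. □

**Corollary 5.3.** *Fix $r$ and $C>1$. Let $M^*(n,K)$ be the least memory that suffices for $C$-competitiveness in every model with at most $K$ states. Then*

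- *$M^*(n,K)=\Theta((\log n)^K)$ for each fixed $K\ge2$;*
- *$M^*(n,K)=n^{o(1)}$ if $K=o(\log n/\log\log n)$;*
- *$M^*(n,K)=n^{1-o(1)}$ if $K/\log n\to\infty$;*
- *$M^*(n,K)=\Theta(n)$ if $K\ge n^\varepsilon$ for a fixed $\varepsilon>0$.*

*Proof.* Combine Theorems 3.1, 5.1 and 5.2 with the bound $M^*\le nr$ from Section 2. □

## 6 CONCLUSIONS AND FUTURE RESEARCH

The memory that green simulation needs can far exceed what is needed to describe the response surface. Later experiments determine which parts of an earlier experiment remain valuable, and a summary must prepare for all such choices. With a fixed number of states, Algorithm 1 does so with the optimal order of memory for the hardest model. With somewhat more than logarithmically many states, nearly linear memory can be necessary.

Our requirement is that accuracy hold along every state history. The lower bounds use histories with long changes of regime. They make no claim about average error over typical histories of a rapidly mixing process, for which less memory may suffice. We have also assumed bounded outputs and a known horizon, and we have not tested the algorithms numerically.

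Two gaps remain. Corollary 5.3 places the onset of polynomial memory between about $\log n/\log\log n$ and $\log n$ states. For $d$ exponential inputs whose rates range over $[1,1+2d]$, Theorem 5.1 and Proposition 3.2 place the exponent of $\log n$ between $d+1$ and $2d+1$.

## APPENDIX

## A PROOF OF LEMMA 4.3

For $t\le0$, let no signs arrive and let $W_t$ be constant. Write $\xi_{(s,t]}$ for the signs arriving in $(s,t]$, and $S_c(s,t]$ for the centered sum of those with label $c$. Define
$$
Z_c(t)=\mathbb E\big[S_c(0,t]\mid W_t\big],\qquad \Phi(t)=\frac1m\sum_c\frac{\mathbb EZ_c(t)^2}{\nu_c},
$$
with $\Phi(t)=0$ for $t\le0$. By assumption, $\Phi(N)\ge\gamma N$.

For $s<t$, put $U_c=\mathbb E\big[S_c(s,t]\mid W_s,W_t\big]$. The string $W_t$ is a function of $W_s$ and $\xi_{(s,t]}$, and these signs are independent of the past. Therefore
$$
Z_c(t)=\mathbb E[Z_c(s)+U_c\mid W_t],\qquad
\mathbb E[Z_c(s)U_c]=\mathbb E\big[Z_c(s)S_c(s,t]\big]=0 .
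$$
Jensen's inequality gives
$$
\Phi(t)-\Phi(s)\le\frac1m\sum_c\frac{\mathbb EU_c^2}{\nu_c}. \tag{9}
$$

Let $k^*=\lfloor\log_\rho(\gamma N/(8b_0))\rfloor$, which we may assume is positive, and let $b_k=\rho^kb_0$. For $1\le k\le k^*$, define
$$
I_k(t)=I\big(\xi_{(t-b_k,\,t-b_{k-1}]}\,;\,W_t\mid W_{t-b_k}\big).
$$
Conditioning on all signs up to time $t-b_k$, in place of $W_{t-b_k}$, does not change this quantity. The blocks are consecutive, so the chain rule gives
$$
\sum_{k=1}^{k^*}I_k(t)\le M\log2. \tag{10}
$$

In (9), take $s=t-b_k$ and split $U_c=U_c'+U_c''$ according to the blocks $(s,t-b_{k-1}]$ and $(t-b_{k-1},t]$. The first block contains at most $2b_k\nu_c$ signs with label $c$. Lemma 4.2, applied conditionally on $W_s$, gives $\sum_c\mathbb E(U_c')^2/\nu_c\le4b_kI_k(t)$. For the second block, Jensen's inequality gives $\mathbb E(U_c'')^2\le2b_{k-1}\nu_c$. Hence
$$
\Phi(t)-\Phi(t-b_k)\le\frac{8b_k}{m}I_k(t)+\frac{4b_k}{\rho}. \tag{11}
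$$

Sum (11) over $t=1,\dots,N$. The left side telescopes to $\sum_{t=N-b_k+1}^N\Phi(t)$. By (9) and the window condition, each term of this sum is at least $\Phi(N)-2b_k$. Dividing by $b_k$ gives
$$
\gamma N-2b_k\le\frac8m\sum_{t=1}^NI_k(t)+\frac{4N}{\rho}.
$$
Since $b_k\le\gamma N/8$ and $\rho\ge16/\gamma$, it follows that $\sum_tI_k(t)\ge\gamma Nm/16$. Summing over $k$ and using (10) yields $M\log2\ge k^*\gamma m/16$, which proves the lemma. □

## REFERENCES

Leighton P. Barnes, Yanjun Han, and Ayfer Özgür. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21, 236, 1–30.

Mark Braverman, Sumegha Garg, and David P. Woodruff. 2020. The coin problem with applications to data streams. In *Proceedings of FOCS 2020*. 318–329.

Víctor Elvira, Luca Martino, David Luengo, and Mónica F. Bugallo. 2015. Efficient multiple importance sampling estimators. *IEEE Signal Process. Lett.* 22, 10, 1757–1761.

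Mingbin Feng and Jeremy Staum. 2017. Green simulation: Reusing the output of repeated experiments. *ACM Trans. Model. Comput. Simul.* 27, 4, Article 23.

Alan M. Ferrenberg and Robert H. Swendsen. 1989. Optimized Monte Carlo data analysis. *Phys. Rev. Lett.* 63, 1195–1198.

Richard D. Gill and Boris Y. Levit. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Leslie Greengard and John Strain. 1991. The fast Gauss transform. *SIAM J. Sci. Statist. Comput.* 12, 1, 79–94.

Julian Herold, Markus Götz, and Alexander Schug. 2026. Asynchronous, generation-free ABC: Streaming AMIS reweighting for heterogeneous simulator workloads on HPC. arXiv:2610.29506.

Tim Hesterberg. 1995. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 2, 185–194.

F. Thomson Leighton and Ronald L. Rivest. 1986. Estimating a probability using finite memory. *IEEE Trans. Inform. Theory* 32, 6, 733–742.

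Edo Liberty, Michael Mitzenmacher, Justin Thaler, and Jonathan Ullman. 2016. Space lower bounds for itemset frequency sketches. In *Proceedings of PODS 2016*.

Art B. Owen and Yi Zhou. 2000. Safe and effective importance sampling. *J. Amer. Statist. Assoc.* 95, 449, 135–143.

Eric Veach and Leonidas J. Guibas. 1995. Optimally combining sampling techniques for Monte Carlo rendering. In *Proceedings of SIGGRAPH '95*. 419–428.

Zeyu Wu, Zihao Wang, and Minghua Deng. 2026. The cost of working memory in streaming mean estimation. arXiv:2610.39540.
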